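\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Risk}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\Emp}{\hat{\mathcal{L}}_{S}}
\newcommand{\KL}{\mathrm{KL}(Q\|P)}

\title{A Short Direct Proof of the Fast-rate PAC-Bayes Flatness Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Sun, and Roy \cite{YSR} bound the risk of a Gibbs classifier, at a fast rate, in terms of the ``flatness'' of the posterior. They argue through shifted Rademacher processes and ask whether a direct PAC-Bayes proof exists. We give one that takes half a page and uses only Markov's inequality, Jensen's inequality, and $\log y\le y-1$. It covers the whole parameter range, improves the constants, and applies to every $[0,1]$-valued loss. The starting point is that $h$-flatness is at least $h^2$ times the empirical second moment of the loss, which is linear in the posterior.
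\end{abstract}

\section{Introduction}

PAC-Bayes bounds \cite{McA99} control the risk of all randomized classifiers at once, charging each for its relative entropy from a fixed prior. Introductions can be found in \cite{Alq,McA13}. For a sample of size $m$, the charge in the original bounds decays roughly like $1/\sqrt m$. Catoni \cite{Cat} obtains the fast rate $1/m$ at the price of inflating the empirical risk by a constant factor.

Kakade, Sridharan, and Tewari \cite{KST} found a second route to slow-rate PAC-Bayes bounds, through Rademacher complexity. Yang, Sun, and Roy \cite{YSR} carried this route to fast rates. In their main theorem, the inflation of the empirical risk is replaced by a ``flatness'' term, which reflects how much the classifiers drawn from the posterior disagree on the sample.

The flatness term is quadratic in the posterior, whereas the usual change of measure handles linear functionals. Much of the proof in \cite{YSR} is spent on this mismatch, and the authors leave open whether the theorem can be reached by a direct PAC-Bayes argument \cite[Sec.~6]{YSR}. We show that one line removes the quadratic term before any probability is used.

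\subsection{Contributions}

\begin{enumerate}[label=\roman*),leftmargin=2em]
\item We give a self-contained proof of the flatness bound \cite[Thm.~4.3]{YSR}, with smaller constants and for bounded loss. It needs no ghost sample, symmetrization, or union bound; see Section~\ref{sec:direct}.
\item We show that, for binary loss, Catoni's bound with a suitable fixed parameter is always at least as tight as the flatness bound. We also show that our coefficient of the complexity term is optimal up to a factor of two. Neither fact is used in the main proof; see Section~\ref{sec:compare}.
\end{enumerate}
The individual steps have precedents, which are credited in Section~\ref{sec:related}.

\section{Background}

We keep the notation of \cite{YSR}. The sample $S=(z_1,\dots,z_m)$ consists of independent draws from a distribution $\D$ on a space $\mathcal Z$. A hypothesis is identified with its loss function $f:\mathcal Z\to[0,1]$, and $\F$ is the class of these functions. As usual, $(f,z)\mapsto f(z)$ is assumed jointly measurable. The loss is \emph{binary} if every $f\in\F$ takes values in $\{0,1\}$. The risk and the empirical risk are
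\[
\Risk(f)=\E_{z\sim\D}f(z),\qquad \Emp(f)=\frac1m\sum_{i=1}^m f(z_i).
\]
For a distribution $Q$ on $\F$, we write $\E_Q$ for expectation over $f\sim Q$, and set $\Risk(Q)=\E_Q\Risk(f)$ and $\Emp(Q)=\E_Q\Emp(f)$.

\subsection{PAC-Bayes}

Throughout, $P$ is a prior on $\F$ that does not depend on $S$, and $\delta\in(0,1)$. The relative entropy is $\KL=\E_Q\log(\mathrm dQ/\mathrm dP)$ if $Q\ll P$, and $+\infty$ otherwise. The following bound is recalled for comparison only.

\begin{theorem}[Catoni {\cite[Thm.~1.2.6]{Cat}}, in the form of {\cite[Thm.~2.2]{YSR}}]
Suppose the loss is binary, and fix $\lambda>0$. With probability at least $1-\delta$, every distribution $Q$ on $\F$ satisfies
\begin{equation}\label{eq:catoni}
\Risk(Q)\le\frac1{1-e^{-\lambda}}\left[\lambda\Emp(Q)+\frac{\KL+\log\frac1\delta}{m}\right].
\end{equation}
\end{theorem}

\subsection{Flatness and the Rademacher Argument}

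\begin{definition}[Flatness {\cite[Def.~4.1]{YSR}}]
For $h\in[0,1]$, the $h$-flatness of $Q$ on the sample $S$ is
\[
\Phi_h(Q)=\frac1m\sum_{i=1}^m\E_Q\Big[\big(f(z_i)-(1+h)\E_Qf(z_i)\big)^2\Big].
\]
\end{definition}

Our goal is to prove the following statement.

\begin{theorem}[Flatness Bound {\cite[Thm.~4.3]{YSR}}]\label{thm:ysr}
Suppose the loss is binary. Fix $c>0$ and $h\in(0,1)$, and let $C=2h^4c/(1+16h^2c)$. With probability at least $1-\delta$, every distribution $Q$ on $\F$ satisfies
\begin{equation}\label{eq:ysr}
\Risk(Q)\le\Emp(Q)+c\,\Phi_h(Q)+\frac4{Cm}\left[3\KL+\log\frac1\delta+5\right].
\end{equation}
\end{theorem}

The original proof \cite[App.~A.2]{YSR} has five stages. A Chebyshev estimate first controls a ghost sample. The shifted symmetrization of Zhivotovskiy and Hanneke \cite{ZH} is then extended to allow a quadratic term. That term is linearized at a maximizing posterior in a relative-entropy ball, so that convex duality applies. An exponential moment is bounded in a way that tolerates the dependence of the maximizer on the data and the random signs. Finally, a union bound combines balls of dyadic radii.

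\section{A Direct Proof of the Flatness Bound}\label{sec:direct}

We prove a stronger statement, from which Theorem~\ref{thm:ysr} follows by comparing coefficients.

\begin{theorem}[Flatness Bound for Bounded Loss]\label{thm:main}
Let the loss take values in $[0,1]$, and fix $c>0$ and $h\in(0,1]$. With probability at least $1-\delta$, every distribution $Q$ on $\F$ satisfies
\begin{equation}\label{eq:main}
\Risk(Q)\le\Emp(Q)+c\,\Phi_h(Q)+\left(1+\frac1{h^2c}\right)\frac{\KL+\log\frac1\delta}{m}.
\end{equation}
\end{theorem}

\begin{proof}
For any bounded random variable $X$, expanding the square and using $(\E X)^2\le\E[X^2]$ gives
\begin{equation}\label{eq:square}
\E\big[(X-(1+h)\E X)^2\big]=\E[X^2]-(1-h^2)(\E X)^2\ge h^2\,\E[X^2].
\end{equation}
Hence $\Phi_h(Q)\ge\frac{h^2}{m}\sum_i\E_Q[f(z_i)^2]$ for every $S$ and $Q$.

Put $\eta=h^2c/(1+h^2c)\in(0,1)$ and define
\[
W_S(f)=e^{m\eta\Risk(f)}\prod_{i=1}^m\big(1-\eta f(z_i)\big),
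\]
which lies between $(1-\eta)^m$ and $e^{m\eta}$. Fix $f$ and write $u=\eta\Risk(f)$. By independence, $\E_SW_S(f)=\big(e^u(1-u)\big)^m\le1$. Averaging over $f\sim P$ and applying Markov's inequality, we find that the event $\{\E_PW_S\le1/\delta\}$ has probability at least $1-\delta$.

Fix $S$ in this event, which does not involve $Q$. Take any $Q$ with $\KL<\infty$, since otherwise \eqref{eq:main} is trivial, and let $q=\mathrm dQ/\mathrm dP$. By Jensen's inequality,
\begin{equation}\label{eq:upper}
\E_Q\log W_S-\KL=\E_Q\log\frac{W_S}{q}\le\log\E_Q\frac{W_S}{q}\le\log\E_PW_S\le\log\frac1\delta .
\end{equation}

It remains to bound $\E_Q\log W_S$ from below. For $x\in[0,1]$, the inequality $\log y\le y-1$ gives
\begin{equation}\label{eq:log}
\log\frac1{1-\eta x}\le\frac{\eta x}{1-\eta x}=\eta\left(x+\frac{\eta x^2}{1-\eta x}\right)\le\eta\,(x+h^2c\,x^2),
\end{equation}
because $\eta/(1-\eta x)\le\eta/(1-\eta)=h^2c$. Taking $x=f(z_i)$ and then using \eqref{eq:square},
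\[
\frac{\E_Q\log W_S}{m\eta}\ge\Risk(Q)-\Emp(Q)-\frac{h^2c}{m}\sum_{i=1}^m\E_Q[f(z_i)^2]\ge\Risk(Q)-\Emp(Q)-c\,\Phi_h(Q).
\]
Since $1/\eta=1+1/(h^2c)$, this and \eqref{eq:upper} give \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ysr}]
Since $h<1$,
\begin{equation}\label{eq:constants}
\frac4C=\frac2{h^2}\left(16+\frac1{h^2c}\right)>1+\frac1{h^2c}.
\end{equation}
Both $\KL$ and $\log\frac1\delta$ are nonnegative, so \eqref{eq:main} implies \eqref{eq:ysr}.
\end{proof}

By \eqref{eq:constants}, the coefficient of the relative entropy improves by a factor of more than $6/h^2$. The other bound of \cite{YSR}, their Proposition~3.1, is also a special case. For binary loss $\Phi_1(Q)=\Emp(Q)$, so taking $h=1$ gives that proposition with $C_1=C_2=1+1/c$ and $C_3=0$.

\begin{remark}
The direct proof also covers a range that the last step of the original proof misses. Write $a=h^2c$. The end of \cite[App.~A.2]{YSR} requires $C\le\frac{a-c_2}{2(1+a)(1+c_2)}$ and selects $c_2=a/(1+16a)$. With the stated $C$, this requirement reads $(1+a)(1+17a)\le4c(1+16a)$, which fails whenever $c\le1/4$. The argument above shows that Theorem~\ref{thm:ysr} is nevertheless true as stated for all $c>0$.
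\end{remark}

\subsection{Comparison with Catoni's Bound}\label{sec:compare}

Suppose the loss is binary. Then $f^2=f$, and \eqref{eq:square} says that $\Phi_h(Q)\ge h^2\Emp(Q)$. In Catoni's bound choose $\lambda=\log(1+h^2c)$, which does not depend on the data. Then $1-e^{-\lambda}=\eta$ and $\lambda\le h^2c$, so
\[
\frac{\lambda}{1-e^{-\lambda}}\,\Emp(Q)\le(1+h^2c)\Emp(Q)\le\Emp(Q)+c\,\Phi_h(Q).
\]
For every sample and every posterior, the right side of \eqref{eq:catoni} is therefore at most that of \eqref{eq:main}, and hence at most that of \eqref{eq:ysr}. The advantage for flat posteriors described in \cite[Sec.~4.1]{YSR} is measured against Catoni's bound with inflation factor $1+c$. It disappears with the present choice of $\lambda$.

For general $[0,1]$-valued loss, the inequality $\Phi_h(Q)\ge h^2\Emp(Q)$ can fail: a constant loss $x$ has flatness $h^2x^2$. This is why the proof of Theorem~\ref{thm:main} keeps the second moment.

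Inequality \eqref{eq:square} discards a multiple of the posterior variance, and one might hope for a much smaller coefficient by retaining it. The next result limits the possible gain to a factor of two.

\begin{proposition}[Near-Optimality of the Coefficient]\label{prop:sharp}
Fix $c>0$ and $h\in(0,1]$. Let $K>0$ and $B\ge0$ be constants such that, for every binary loss class and all $\D$, $P$, $m$, and $\delta$, with probability at least $1-\delta$, every $Q$ satisfies
\[
\Risk(Q)\le\Emp(Q)+c\,\Phi_h(Q)+K\,\frac{\KL+\log\frac1\delta+B}{m}.
\]
Then $K\ge\frac12\big(1+\frac1{h^2c}\big)$.
\end{proposition}

\begin{proof}[Outline of the proof]
For a class with one element, \eqref{eq:square} is an equality, and the hypothesis is an exponential tail bound for an i.i.d.\ sum, uniform in $m$. This forces an exponential moment of a single summand to be at most one. Letting the risk tend to zero gives the claim. The details are in Appendix~\ref{app:sharp}.
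\end{proof}

\section{Related Work}\label{sec:related}

The passage from an expectation bound to \eqref{eq:upper}, by Markov's inequality and the Donsker--Varadhan change of measure, is the standard PAC-Bayes argument; see \cite{Cat} and \cite[App.~A]{McA13}. For binary loss, $W_S(f)=\exp\{m(\eta\Risk(f)-\lambda\Emp(f))\}$ with $\lambda$ as in Section~\ref{sec:compare}, which is the exponential underlying \eqref{eq:catoni}. Products of affine functions of the losses also drive the coin-betting bounds of Jang, Jun, Kuzborskij, and Orabona \cite{JJKO}.

Inequality \eqref{eq:log} is a relaxed form of an inequality of Fan, Grama, and Liu \cite{FGL}. The corresponding moment bound is the ``un-expected Bernstein'' lemma, which Mhammedi, Gr\"unwald, and Guedj \cite[Lem.~13]{MGG} use to obtain PAC-Bayes bounds with empirical second moments; see also \cite{WS}. The second-moment bound that appears inside our proof is thus known, with a sharper coefficient. The relaxed form suffices here and needs only $\log y\le y-1$.

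The closest precedent for our use of \eqref{eq:square} is the work of Wang and Mao \cite{WM}, who adapt the methods of \cite{YSR} to mutual-information bounds on the expected generalization error. In \cite[Sec.~4.3]{WM} they introduce a ``$\gamma$-variance'', centered at $1+\gamma$ times the average loss over the sample. For binary loss they reduce it to an inflation of the empirical risk proportional to $\gamma^2$. Inequality \eqref{eq:square} is the same kind of reduction, with the average taken over the posterior. Their treatment of an expected version of flatness \cite[Sec.~4.4]{WM} still uses shifted Rademacher variables. These are bounds in expectation for a given algorithm, so they do not yield Theorem~\ref{thm:ysr}.

What we add is the observation that this reduction, made at the outset, turns the flatness theorem into an elementary linear bound with no loss in its constants. We know of no earlier proof of that theorem other than the one in \cite{YSR}.

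\section{Conclusion}

The flatness bound follows from expanding a square and applying one change of measure. This answers the question of Yang, Sun, and Roy, with better constants and for all $[0,1]$-valued losses.

The proof also shows where the fast rate comes from. It uses only the second moment that the shift $1+h$ builds into the definition of flatness, and never the agreement among classifiers drawn from the posterior. For binary loss, a bound that uses such agreement to improve on a well-tuned Catoni bound will need a form different from \eqref{eq:ysr}.

\begin{thebibliography}{99}

\bibitem{Alq} P.~Alquier. User-friendly introduction to PAC-Bayes bounds. arXiv:2110.11216, 2021.

\bibitem{Cat} O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series 56, 2007. arXiv:0712.0248.

\bibitem{FGL} X.~Fan, I.~Grama, and Q.~Liu. Exponential inequalities for martingales with applications. \emph{Electronic Journal of Probability} 20, 2015. arXiv:1311.6273.

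\bibitem{JJKO} K.~Jang, K.-S.~Jun, I.~Kuzborskij, and F.~Orabona. Tighter PAC-Bayes bounds through coin-betting. \emph{COLT}, 2023. arXiv:2302.05829.

\bibitem{KST} S.~M.~Kakade, K.~Sridharan, and A.~Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. \emph{NIPS}, 2008.

\bibitem{McA99} D.~McAllester. PAC-Bayesian model averaging. \emph{COLT}, 1999.

\bibitem{McA13} D.~McAllester. A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118, 2013.

\bibitem{MGG} Z.~Mhammedi, P.~D.~Gr\"unwald, and B.~Guedj. PAC-Bayes un-expected Bernstein inequality. \emph{NeurIPS}, 2019. arXiv:1905.13367.

\bibitem{WM} Z.~Wang and Y.~Mao. Tighter information-theoretic generalization bounds from supersamples. \emph{ICML}, 2023. arXiv:2302.02432.

\bibitem{WS} Y.-S.~Wu and Y.~Seldin. Split-kl and PAC-Bayes-split-kl inequalities for ternary random variables. \emph{NeurIPS}, 2022. arXiv:2206.00706.

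\bibitem{YSR} J.~Yang, S.~Sun, and D.~M.~Roy. Fast-rate PAC-Bayes generalization bounds via shifted Rademacher processes. \emph{NeurIPS}, 2019. arXiv:1908.07585.

\bibitem{ZH} N.~Zhivotovskiy and S.~Hanneke. Localization of VC classes: Beyond local Rademacher complexities. \emph{Theoretical Computer Science} 742, 2018.

\end{thebibliography}

\appendix
\section{Proofs}

Theorems~\ref{thm:ysr} and~\ref{thm:main} were proved in full in Section~\ref{sec:direct}. Only the lower bound remains.

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Write $a=h^2c$. Take $\F=\{f\}$, where $f(z)$ is Bernoulli with mean $p\in(0,1)$. Then $Q=P$, $\KL=0$, and $c\,\Phi_h(Q)=a\Emp(f)$. Let
\[
X_m=\sum_{i=1}^m\big(p-(1+a)f(z_i)\big).
\]
With $\delta=e^{-t}$, the hypothesis says that $\mathbb P\big(X_m>K(t+B)\big)\le e^{-t}$ for all $t>0$. Thus $X_m$ is stochastically dominated by $K(T+B)$, where $T$ is a standard exponential variable. For $0<\theta<1/K$, it follows that
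\[
\big(\E e^{\theta X_1}\big)^m=\E e^{\theta X_m}\le\frac{e^{\theta KB}}{1-\theta K}.
\]
The right side does not depend on $m$, so
\[
\E e^{\theta X_1}=e^{\theta p}\big(1-p+pe^{-v}\big)\le1,\qquad\text{where } v=(1+a)\theta .
\]
The middle expression equals $1$ at $p=0$, so its derivative there is nonpositive. That is, $\theta\le1-e^{-v}$. Using $\tanh(v/2)\le v/2$,
\[
\frac v{1+a}=\theta\le1-e^{-v}=\frac{2\tanh(v/2)}{1+\tanh(v/2)}\le\frac v{1+v/2}.
\]
Hence $v\le2a$, or equivalently $\theta\le2a/(1+a)$. Letting $\theta\uparrow1/K$ gives $K\ge\frac12(1+1/a)$. \qed

\end{document}
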